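# One Signed Itô Formula for the Generalized Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Schrödinger Bridge (GSB) steers an interacting population between two prescribed distributions. The main theorem of Liu, Chen, So and Theodorou represents its two potentials by forward-backward SDEs (FBSDEs) in both directions of time. Their proof takes four Itô expansions and a second Hopf–Cole transform in reversed time. We show that the four backward equations are the four sign choices of one identity, whose proof takes two displayed lines. The identity also exposes a misplaced term. The published reversed system is valid for the auxiliary potentials used in its proof, and we recover it in that form. For the original potentials, the interaction $F$ must be replaced by $F+\nabla\cdot f$, where $f$ is the base drift. Finally, the same identity shortens the proof that the training objective is necessary and sufficient, and shows that its temporal difference terms already suffice.

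## 1 Introduction

A film of a crowd crossing a square can be run through the projector in either direction. The frames stay the same and only the clock changes sign, so one calculation ought to describe both screenings.

Mathematically, such a crowd is a mean-field game with prescribed initial and terminal densities. The Hopf–Cole transform turns its optimality conditions into two PDEs for potentials $(\Psi,\widehat\Psi)$, known as the **Generalized Schrödinger Bridge (GSB)** system. Liu et al. [1, Theorem 2] give the stochastic differentials of $\log\Psi$ and $\log\widehat\Psi$ along a forward and a reversed diffusion. These four equations underlie their solver DeepGSB and later methods such as [6].

The proofs we know treat the equations one at a time. The original argument extends that of Chen et al. [2] for $F=0$. It expands each potential along the forward diffusion, poses the game again in reversed time, transforms it again, and makes two further expansions. The later account [3] derives the two forward equations for $f=0$ by two expansions, and Tang [4, Proposition 5.8] also expands each potential separately. Closest to our approach are Richter and Berner [5, Appendix A.4], who work with $F=0$ and leave the control of the diffusion arbitrary. We borrow that device.

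**Table 1:** What each derivation covers and requires.

| | base drift $f$ | backward equations | Itô expansions | second Hopf–Cole transform |
|---|:-:|:-:|:-:|:-:|
| Liu et al. [1] | yes | 4 | 4 | yes |
| Liu et al. [3, Theorem 1] | no | 2 | 2 | not applicable |
| **This work** | yes | **4** | **1** | **no** |

In this work, we keep all functions in physical time and introduce two signs. One selects the potential and the other selects the direction of the clock. Their product decides whether the second derivatives from the PDE cancel those from Itô's formula or double them. The signs are in the spirit of Nelson's forward and backward derivatives [7] and Zambrini's adjoint heat equations [8]. The tool is still Itô's formula, but it is used once, and no reversed game has to be constructed.

Our contributions are as follows.

- We prove [1, Theorem 2] from a single identity (Lemma 1), using only Itô's formula and the product rule.
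- We correct its reversed half when both halves refer to the same potentials, and show by an example that the correction is needed.
- We obtain the necessity and sufficiency result [1, Proposition 4], with the same correction. Our sufficiency argument needs no KL identity, time-reversal theorem or Fokker–Planck equation.

## 2 Preliminary on Generalized Schrödinger Bridge (GSB)

Fix $T>0$, a scalar $\sigma$, and positive continuous probability densities $\rho_0,\rho_{\rm target}$ on $\mathbb R^d$. The GSB system [1, Eq. (9)] for positive $\Psi,\widehat\Psi\in C^{2,1}(\mathbb R^d\times[0,T])$ is

$$
\begin{cases}
\partial_t\Psi=-f^\top\nabla\Psi-\frac{\sigma^2}{2}\Delta\Psi+F\Psi\\[2pt]
\partial_t\widehat\Psi=-\nabla\cdot(\widehat\Psi f)+\frac{\sigma^2}{2}\Delta\widehat\Psi-F\widehat\Psi
\end{cases}
\quad\text{s.t.}\quad
\begin{aligned}\rho(\cdot,0)&=\rho_0,\\ \rho(\cdot,T)&=\rho_{\rm target},\end{aligned}
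\tag{1}
$$

where $\rho:=\Psi\widehat\Psi$. Positivity comes from the Hopf–Cole transform $\Psi=e^{-u}$, $\widehat\Psi=\rho e^{u}$ of the value function $u$.

The base drift $f$ and the interaction $F$ may depend on $\rho$, locally or not. Once $\rho$ is inserted they are functions of $(x,t)$, and we treat them as such. We assume that both are Borel and locally bounded, and that $f$ is locally Lipschitz in $x$, uniformly in $t$. This is weaker than the growth and Lipschitz conditions of [1]. We fix a locally bounded Borel version of $\nabla\cdot f$ and read $\nabla\cdot(hf)$ as $f^\top\nabla h+h\nabla\cdot f$.

Set

$$
Y=\log\Psi,\qquad Z=\sigma\nabla Y,\qquad \widehat Y=\log\widehat\Psi,\qquad \widehat Z=\sigma\nabla\widehat Y. \tag{2}
$$

As in [1], let $X$ and $\bar X$ be solutions on $[0,T]$ of

$$
dX_t=(f_t+\sigma Z_t)\,dt+\sigma\,dW_t,\qquad X_0\sim\rho_0, \tag{3a}
$$

$$
d\bar X_s=(-f_s+\sigma\widehat Z_s)\,ds+\sigma\,dW_s,\qquad \bar X_0\sim\rho_{\rm target}. \tag{3b}
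$$

On a function, the subscript $t$ means evaluation at $(X_t,t)$, and the subscript $s$ means evaluation at $(\bar X_s,T-s)$.

For the reversed half of the theorem, the proof in [1, Appendix A.3.3] replaces (1) by the following system in $s=T-t$, with the same endpoint densities:

$$
\begin{cases}
\partial_s\Psi=\nabla\cdot(\Psi f)+\frac{\sigma^2}{2}\Delta\Psi-F\Psi\\[2pt]
\partial_s\widehat\Psi=f^\top\nabla\widehat\Psi-\frac{\sigma^2}{2}\Delta\widehat\Psi+F\widehat\Psi .
\end{cases}
\tag{4}
$$

Our argument does not pass through (4). We record it so that our theorem covers both readings of the original statement.

## 3 A Signed Itô Formula for GSB

### 3.1 A common form for the two PDEs and the two SDEs

Let $D:=\partial_t+f^\top\nabla$. Both PDEs in (1) have the form

$$
Dh=\varepsilon\,\tfrac{\sigma^2}{2}\Delta h+c\,h,\qquad \varepsilon=\pm1. \tag{5}
$$

Here $(\varepsilon,c)=(-1,F)$ for $\Psi$, and $(\varepsilon,c)=(+1,-F-\nabla\cdot f)$ for $\widehat\Psi$.

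Both SDEs in (3) describe a point $(\xi_\tau,t_\tau)$ moving in space-time according to

$$
d\xi_\tau=(\eta f+\sigma a)\,d\tau+\sigma\,dW_\tau,\qquad dt_\tau=\eta\,d\tau,\qquad \eta=\pm1. \tag{6}
$$

Here $(\eta,a,t_0)=(+1,Z,0)$ for $X$, and $(\eta,a,t_0)=(-1,\widehat Z,T)$ for $\bar X$.

**Lemma 1 (Signed Itô formula).** *Let $h\in C^{2,1}$ be positive and satisfy (5), and put $z=\sigma\nabla\log h$. Along any solution of (6), with any locally bounded Borel control $a$,*

$$
d\log h=\Big(\eta c+a^\top z+\frac{\eta\varepsilon}{2}\|z\|^2+\frac{1+\eta\varepsilon}{2}\,\sigma\nabla\cdot z\Big)d\tau+z^\top dW_\tau. \tag{7}
$$

*Proof.* See Appendix A.3.1.

### 3.2 Generalized SB-FBSDEs from the four sign choices

**Theorem 2 (Generalized SB-FBSDEs).** *Let $\Psi,\widehat\Psi\in C^{2,1}$ be positive, with the notation (2) and (3).*

*(a) If $(\Psi,\widehat\Psi)$ solves (1), then along (3a),*

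$$
dY_t=\Big(\tfrac12\|Z_t\|^2+F_t\Big)dt+Z_t^\top dW_t, \tag{8a}
$$

$$
d\widehat Y_t=\Big(\tfrac12\|\widehat Z_t\|^2+\nabla\cdot(\sigma\widehat Z_t-f_t)+\widehat Z_t^\top Z_t-F_t\Big)dt+\widehat Z_t^\top dW_t. \tag{8b}
$$

*(b) If $(\Psi,\widehat\Psi)$ solves (1), then along (3b), with $G=F+\nabla\cdot f$,*

$$
dY_s=\Big(\tfrac12\|Z_s\|^2+\nabla\cdot(\sigma Z_s+f_s)+Z_s^\top\widehat Z_s-G_s\Big)ds+Z_s^\top dW_s, \tag{9a}
$$

$$
d\widehat Y_s=\Big(\tfrac12\|\widehat Z_s\|^2+G_s\Big)ds+\widehat Z_s^\top dW_s. \tag{9b}
$$

*(c) If $(\Psi,\widehat\Psi)$ solves (4) instead, then (9) holds with $G=F$.*

*In each case, the density argument of $f$ and $F$ is $\rho=\exp(Y+\widehat Y)$.*

*Proof.* See Appendix A.3.2.

Parts (a) and (c) are the systems (11) and (12) of [1], each for the PDEs from which it is derived there. Parts (a) and (b) concern a single pair of potentials, as the training algorithm requires. They agree with the published formulas when $\nabla\cdot f=0$. Section 4 shows that $G=F$ is false in general for a single pair.

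In Theorem 2, as in [1], the relation $\rho=\exp(Y+\widehat Y)$ comes from the Hopf–Cole transform. For completeness, we also verify that this $\rho$ is the density of the simulated population. The result is classical in SB theory (see [8, 9]) and is not used to prove Theorem 2.

**Proposition 3 (Law of the bridge).** *Let $\sigma\ne0$, and let (1) hold, with the PDEs required only almost everywhere. Then $X_t$ has density $\rho(\cdot,t)$ for every $t$, and $(\bar X_{T-t})_{t\in[0,T]}$ has the same law as $X$.*

*Proof.* See Appendix A.3.3.

### 3.3 Necessity and sufficiency of the training objective

Now let $Y,\widehat Y\in C^{2,1}$ be arbitrary candidates, such as smooth neural networks. Define $\Psi=e^Y$, $\widehat\Psi=e^{\widehat Y}$ and the remaining objects as in Section 2, under the same standing assumptions but without assuming (1). In this subsection $G=F+\nabla\cdot f$.

In continuous time, the multi-step temporal difference (TD) targets of [1] become

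$$
\widehat{\rm TD}_t=\log\rho_0(X_0)-Y(X_0,0)+\int_0^t\big[\text{right side of (8b)}\big],
$$

$$
{\rm TD}_s=\log\rho_{\rm target}(\bar X_0)-\widehat Y(\bar X_0,T)+\int_0^s\big[\text{right side of (9a)}\big].
$$

Let $P$ and $\bar P$ be the laws of $(X_t)_t$ and $(\bar X_{T-t})_t$. The TD and iterative proportional fitting (IPF) objectives are

$$
\mathcal L_{\rm TD}=\int_0^T\mathbb E\big|\widehat Y_t-\widehat{\rm TD}_t\big|\,dt+\int_0^T\mathbb E\big|Y_s-{\rm TD}_s\big|\,ds,
$$

$$
\mathcal L_{\rm IPF}=D_{\rm KL}(P\|\bar P)+D_{\rm KL}(\bar P\|P).
$$

These are the forms in which the proof of [1, Proposition 4] uses the objectives. Being a minimizer there means making them zero.

**Proposition 4 (TD alone suffices).** *For $\sigma\neq0$, the following are equivalent.*

1. *The PDEs in (1) hold almost everywhere, and the boundary conditions hold.*
2. *Equations (8) and (9) hold, together with the boundary conditions in (1).*
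3. $\mathcal L_{\rm TD}=0$.
4. $\mathcal L_{\rm TD}+\mathcal L_{\rm IPF}=0$.

*Proof.* See Appendix A.3.4.

The reason is that every positive $h\in C^{2,1}$ satisfies (5) for exactly one $c$, and (7) lets us read that $c$ off the drift. The principle that a BSDE loss measures an integrated PDE residual is known from deep PDE solvers [10, 11]. Here it replaces the argument in [1], which derives an SDE for the log-density of $X_t$ and then removes an unknown function of time by contradiction.

## 4 Example and Discussion

**The correction is needed.** Take $d=\sigma=1$ and

$$
f(x)=-\tanh x,\qquad F=0,\qquad \Psi=1,\qquad \widehat\Psi=\rho_0=\rho_{\rm target}=\tfrac12\operatorname{sech}^2x .
$$

Since $\widehat\Psi f=\frac12\widehat\Psi'$, this pair solves (1). The coefficients are smooth, bounded and Lipschitz, and both diffusions in (3) have drift $-\tanh x$.

Here $Y=Z=0$. With $G=F$, equation (9a) would say $0=-\operatorname{sech}^2(\bar X_s)\,ds$, which is false. Adding a function of time to $Y$ cannot repair this, because the defect is random. With $G=F+f'$, the equation reads $0=0$.

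**When the correction matters.** Suppose $\nabla\cdot f$ is a continuous function of $t$ alone, and choose $g$ with $g'=-\nabla\cdot f$. Then $(\Psi,\widehat\Psi)\mapsto(e^{g}\Psi,e^{-g}\widehat\Psi)$ carries solutions of (1) to solutions of (4) without changing $\rho$, $Z$ or $\widehat Z$. The crowd navigation experiments of [1] use constant $f$ and are unaffected. The IPF objectives are always unaffected, because $G$ cancels in the sum of (9a) and (9b).

For general $f$, the term $\nabla\cdot f_s$ should be deleted from the TD target for $Y_s$ in [1, Eq. (14b)]. The uncorrected system also appears in [6, Eq. (10)]. We are not aware of an earlier mention of the discrepancy.

## 5 Conclusion and Limitation

The four backward equations of the GSB are one identity with two signs. This gives a short proof of the representation theorem, fixes the position of $\nabla\cdot f$ under time reversal, and yields the converse.

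Like the original theorem, ours assumes that $C^{2,1}$ potentials and the diffusions (3) are given. It is not an existence result. Proposition 4 concerns exact zeros of the continuous-time objectives. It does not address discretization or the convergence of training, where the IPF terms may well remain useful.

## A Appendix

### A.1 Summary of Notation

| Symbol | Meaning |
|---|---|
| $t$, $s=T-t$ | physical and reversed time |
| $\tau$ | running time of a process, either $t$ or $s$ |
| $D$ | $\partial_t+f^\top\nabla$ |
| $\varepsilon$ | $-1$ for $\Psi$, $+1$ for $\widehat\Psi$ |
| $\eta$ | $+1$ for $X$, $-1$ for $\bar X$ |
| $G$ | interaction term in the reversed system (9) |

### A.2 Review of the Itô and Girsanov Formulas

**Itô's formula.** If $d\xi_\tau=\beta_\tau\,d\tau+\sigma\,dW_\tau$ and $w\in C^{2,1}$, then

$$
dw(\xi_\tau,\tau)=\big(\partial_\tau w+\beta_\tau^\top\nabla w+\tfrac{\sigma^2}{2}\Delta w\big)d\tau+\sigma\nabla w^\top dW_\tau .
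$$

This is the only outside result used for Lemma 1 and Theorem 2. The next one serves Propositions 3 and 4.

**Girsanov's formula** [12, Chapter 7]. Let $\sigma\ne0$, let $R_x$ be the law of $x+\sigma W$, and put $R=\int R_x\,dx$. Suppose $\xi$ solves $d\xi_\tau=\beta(\xi_\tau,\tau)\,d\tau+\sigma\,dW_\tau$ on $[0,t]$, with $\beta$ Borel and locally bounded, and with initial density $\mu>0$. Then its law has $R$-density

$$
\mu(\omega_0)\exp\Big(\frac1{\sigma^2}\int_0^t\beta^\top d\omega-\frac1{2\sigma^2}\int_0^t\|\beta\|^2d\tau\Big). \tag{10}
$$

The hypothesis in [12] is that $\int\|\beta\|^2d\tau$ is almost surely finite under both laws. Here it is finite on every continuous path.

The density (10) is positive, and the time marginals of $R$ are Lebesgue measure. Fubini's theorem therefore gives:

**(N)** A Borel subset of space-time is Lebesgue-null if and only if $(\xi_\tau,\tau)$ almost surely spends zero time in it.

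### A.3 Proofs in Main Paper

#### A.3.1 Proof of Lemma 1

Put $v=\log h$. From $\sigma\nabla h=hz$ we get $\sigma^2\Delta h=h(\|z\|^2+\sigma\nabla\cdot z)$. Dividing (5) by $h$ therefore gives

$$
Dv=c+\tfrac{\varepsilon}{2}\big(\|z\|^2+\sigma\nabla\cdot z\big).
$$

Itô's formula for $v(\xi_\tau,t_0+\eta\tau)$ reads

$$
dv=\big(\eta\,Dv+a^\top z+\tfrac12\sigma\nabla\cdot z\big)d\tau+z^\top dW_\tau .
$$

Inserting the first line into the second gives (7). ∎

#### A.3.2 Proof of Theorem 2

Evaluate (7) with the data of Section 3.1:

| process | $h$ | $\eta\varepsilon$ | $\eta c$ | $a^\top z$ | drift in (7) | equation |
|:-:|:-:|:-:|:-:|:-:|:--|:-:|
| $X$ | $\Psi$ | $-1$ | $F$ | $\lVert Z\rVert^2$ | $\frac12\lVert Z\rVert^2+F$ | (8a) |
| $X$ | $\widehat\Psi$ | $+1$ | $-F-\nabla\cdot f$ | $Z^\top\widehat Z$ | $\frac12\lVert\widehat Z\rVert^2+\sigma\nabla\cdot\widehat Z+Z^\top\widehat Z-F-\nabla\cdot f$ | (8b) |
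| $\bar X$ | $\Psi$ | $+1$ | $-F$ | $\widehat Z^\top Z$ | $\frac12\lVert Z\rVert^2+\sigma\nabla\cdot Z+\widehat Z^\top Z-F$ | (9a) |
| $\bar X$ | $\widehat\Psi$ | $-1$ | $F+\nabla\cdot f$ | $\lVert\widehat Z\rVert^2$ | $\frac12\lVert\widehat Z\rVert^2+F+\nabla\cdot f$ | (9b) |

This proves (a) and (b). Since $\partial_s=-\partial_t$, system (4) is system (1) with $F-\nabla\cdot f$ in place of $F$, so (c) is a case of (b). The last assertion is $\rho=\Psi\widehat\Psi$. ∎

#### A.3.3 Proof of Proposition 3

We compare forward and reversed Girsanov densities, as in [5, 13]. The heat kernel is symmetric, so $R$ is invariant under time reversal.

Fix $t\in(0,T]$ and put $\bar\omega_\tau=\omega_{t-\tau}$. Let $E_t$ be the exponential in (10) for the drift $f+\sigma Z$ along $\omega$. Let $\bar E_t$ be the one for $-f+\sigma\widehat Z$ along $\bar\omega$, with coefficients evaluated at physical time $t-\tau$. Write $I=\int_0^t f^\top d\omega$ and $\bar I=\int_0^t f^\top d\bar\omega$ for the corresponding Itô integrals of $f$.

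Under $R$, both $\omega$ and $\bar\omega$ have zero drift, so they solve (6) with $a=-\eta f/\sigma$. Apply Lemma 1 to $\Psi$ along $\omega$ and to $\widehat\Psi$ along $\bar\omega$. By (N), the null set on which the PDEs may fail does not contribute. Eliminating the stochastic integrals of $Z$ and $\widehat Z$ from the two exponentials gives

$$
\log E_t=Y(\omega_t,t)-Y(\omega_0,0)+\frac{I}{\sigma^2}-\int_0^t\Big(\frac{\|f\|^2}{2\sigma^2}+F\Big)(\omega_\tau,\tau)\,d\tau,
$$

$$
\log\bar E_t=\widehat Y(\omega_0,0)-\widehat Y(\omega_t,t)-\frac{\bar I}{\sigma^2}-\int_0^t\Big(\frac{\|f\|^2}{2\sigma^2}+F+\nabla\cdot f\Big)(\omega_\tau,\tau)\,d\tau .
$$

Next,

$$
I+\bar I=-\sigma^2\int_0^t\nabla\cdot f(\omega_\tau,\tau)\,d\tau. \tag{11}
$$

For smooth $f$, the two Riemann sums add up to $-\sum_i(\delta_i f)^\top\delta_i\omega$, where $\delta_i$ is the increment over the $i$-th interval. This converges to minus the quadratic covariation, which is the right side of (11).

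For general $f$, extend it by zero outside $[0,T]$ and mollify in $(x,t)$. Then $f_n\to f$ and $\nabla\cdot f_n\to\nabla\cdot f$ almost everywhere and locally boundedly. By (N) and dominated convergence, $\int\|f_n-f\|^2d\tau$ and $\int|\nabla\cdot f_n-\nabla\cdot f|\,d\tau$ tend to zero along $R$-almost every path. Hence all three terms of (11) converge in measure on each finite-measure set $\{\|\omega_0\|,\|\omega_t\|\le k\}$, and (11) passes to the limit.

Subtracting the two logarithms and using (11), we obtain

$$
\rho_0(\omega_0)\,E_t=\rho(\omega_t,t)\,\bar E_t\qquad R\text{-a.e.} \tag{12}
$$

For $t=T$, the two sides are the densities of $P$ and $\bar P$, by (10). Thus $P=\bar P$.

For general $t$, (12) shows that $X_t$ has density $\rho(x,t)\,m(x)$, where $m(x)$ is the mean of $\bar E_t$ when $\bar\omega$ starts from $x$. A stochastic exponential is a supermartingale, so $m\le1$. Splitting the density of $\bar P$ at time $t$ and using the Markov property of $R$ gives $1=\mathbb E[m(\bar X_{T-t})]$. Since $\bar X_{T-t}$ has a positive density, $m=1$ almost everywhere. ∎

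#### A.3.4 Proof of Proposition 4

Define the locally bounded residuals

$$
r=\frac{D\Psi+\frac{\sigma^2}{2}\Delta\Psi}{\Psi}-F,\qquad
\widehat r=\frac{D\widehat\Psi-\frac{\sigma^2}{2}\Delta\widehat\Psi}{\widehat\Psi}+F+\nabla\cdot f .
$$

The PDEs in (1) say that $r=\widehat r=0$. In any case, $\Psi$ satisfies (5) with $c=F+r$, and $\widehat\Psi$ satisfies it with $c=-F-\nabla\cdot f+\widehat r$. By Lemma 1, equations (8a), (8b), (9a), (9b) always hold once $r$, $\widehat r$, $-r$, $-\widehat r$ are added to their respective drifts.

Together with (N), this gives 1 ⇒ 2. The definition of the TD targets gives 2 ⇒ 3.

For 3 ⇒ 1, the same observation yields

$$
\widehat Y_t-\widehat{\rm TD}_t=\log\frac{\rho(X_0,0)}{\rho_0(X_0)}+\int_0^t\widehat r(X_\tau,\tau)\,d\tau,
$$

$$
Y_s-{\rm TD}_s=\log\frac{\rho(\bar X_0,T)}{\rho_{\rm target}(\bar X_0)}-\int_0^s r(\bar X_\tau,T-\tau)\,d\tau .
$$

If $\mathcal L_{\rm TD}=0$, these two continuous processes almost surely vanish identically. Their initial values give the boundary conditions, because the endpoint densities are positive and continuous. Their time derivatives, together with (N), give $r=\widehat r=0$ almost everywhere.

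Finally, 4 ⇒ 3 because both objectives are nonnegative. Conversely, 3 implies 1, and then $\mathcal L_{\rm IPF}=0$ by Proposition 3. ∎
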